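# The Worst-Case Speed of the Wang–Elia Model and the Intersection Time of Random Walks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Wang and Elia conjectured that their two-Laplacian model for distributed optimization can, in certain cases, be about as fast as consensus or the mixing of a Markov chain. We identify the random walk time that governs it. Suppose the average of the convex local functions lies between two quadratic growth bounds with ratio $\kappa$, with no further condition on the individual functions. On every connected undirected weighted graph, the worst-case convergence time of the continuous time model with the best gain is $\sqrt\kappa\,\tau$, up to universal constants. Here $\tau$ is the largest standard deviation, over the starting node, of the mean time to hit a target node. On vertex-transitive graphs, $\tau$ has the order of the time that the paths of two independent random walks need to intersect. For bounded $\kappa$, the model therefore keeps pace with consensus on all such problems on tori of dimension at most three. It does not on tori of higher dimension or on expanders. The same law holds for a proximal form of the discrete time model with a small enough communication step.**

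Keywords: Distributed optimization, Laplacian, intersection time, mixing time, quadratic growth.

## I. Introduction

Consider $m$ networked nodes that each hold a convex function and must minimize the average $f$. The model of Wang and Elia [1] does this with constant gains, by placing two Laplacians in a feedback loop. On the evidence of a four-node simulation, they conjectured that its speed could in certain cases approach that of consensus, or the mixing time of a Markov chain.

The same $f$ can be split among the nodes in many ways. Its curvature may be spread evenly, or held by a few nodes that are far apart. We ask: *if $f$ is split in the least favorable way, which random walk time gives the speed of the model?*

The answer is a time $\tau$ that lies between the mixing time and the hitting time. Assume that $f$ obeys lower and upper quadratic growth bounds with constants $\mu$ and $K$, and put $\kappa=K/\mu$. We prove that, for every connected undirected graph and every subgradient gain $\alpha$, the worst-case time to halve the squared error has order
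$$T_\alpha=\max\Big\{\frac1{\alpha\mu},\ \alpha K\tau^2\Big\}.\tag{1}$$
The minimum over $\alpha$ is $\sqrt\kappa\,\tau$. The upper bound is global and allows nonsmooth local functions and nonunique minimizers. The lower bound is attained by quadratics. On vertex-transitive graphs, $\tau$ has the order of the intersection time studied by Peres, Sauerwald, Sousi and Stauffer [2].

Convergence of the model for nonsmooth functions was proved in [3], and linear convergence of its discrete form in [4]. Exponential convergence of such dynamics under conditions weaker than strong convexity appears in [5], [6]. More precise rates are known for the related algorithms EXTRA [7] and gradient tracking [8]. These include the analyses [9], [10] for strongly convex local functions and the exact worst-case rates of [11].

To our knowledge, the explicit rates in this literature involve the extreme eigenvalues of the Laplacian and the condition number $\kappa_0$ formed with the largest local Lipschitz constant. For the model of [1], no bound in terms of $\kappa_0$ and the spectral gap $\lambda_2$ alone can improve on $\sqrt{\kappa_0}/\lambda_2$ (Remark 3.4). But $\kappa_0$ can be of order $m\kappa$, or infinite. Our bound does not involve $\kappa_0$ and is tight on each graph.

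Local and global condition numbers were distinguished in [12]. The method of [13] depends on the global one, up to a logarithmic factor, by using momentum and inner consensus loops. Our lower bounds concern the model of [1] and do not apply to such methods. Square-root dependence on a condition number is also known for tuned splitting methods under strong convexity [14].

Section II defines $\tau$ and proves the inequality that removes the dependence on the split. Section III treats the continuous time model and Section IV the discrete time model. Section V evaluates the results on standard networks, and Section VI concludes.

## II. Problem Formulation

There are $m\ge2$ nodes, and node $i$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$. The problem is
$$\text{minimize}\quad f(\xi)=\frac1m\sum_{i=1}^m f_i(\xi),\qquad \xi\in\mathbb R^n .$$
We call $(f_1,\dots,f_m)$ a *split* of $f$. Let $f^*$ be the optimal value, $X^*$ the optimal set, and $d(\xi)$ the distance from $\xi$ to $X^*$.

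**Assumption 2.1:** $X^*$ is nonempty, and there are constants $0<\mu\le K$ such that
$$\tfrac\mu2\,d(\xi)^2\le f(\xi)-f^*\le\tfrac K2\,d(\xi)^2\qquad\text{for all }\xi .$$

This is a condition on $f$ alone. For comparison, let $K_0\in[\mu,\infty]$ be a common Lipschitz constant of the gradients of the $f_i$, with $K_0=\infty$ if there is none. Put $\kappa=K/\mu$ and $\kappa_0=K_0/\mu$.

**Assumption 2.2:** The graph is undirected and connected, with symmetric positive edge weights.

Both assumptions hold throughout. The Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_m$. An $m\times m$ matrix acts on $\mathbb R^{mn}$ through its Kronecker product with $I_n$, and $A^+$ is the pseudoinverse of $A$. For $x\in\mathbb R^{mn}$, let $\bar x$ be the average of its $m$ blocks and $x_\perp=x-\mathbf 1\otimes\bar x$. The symbol $\asymp$ means equality up to universal factors.

Call a matrix *admissible* if it is symmetric and positive semidefinite with kernel $\operatorname{span}\{\mathbf 1\}$. For admissible $B$, define
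$$\tau_B=\sqrt m\,\max_i|B^+e_i|,\qquad \tau=\tau_L .$$
Thus $\tau/\sqrt m$ is a radius for the biharmonic distance $|L^+(e_i-e_j)|$, which also appears in the noise analysis of second-order consensus [15].

Consider the random walk with generator $-L$. Let $\phi_i(j)$ be its mean time to hit $i$ from $j$, let $t_{\rm hit}=\max_i\frac1m\sum_j\phi_i(j)$, and let $t_{\rm mix}$ be its total variation mixing time at level $1/4$.

**Lemma 2.3:**

(a) $\tau$ is the maximum over $i$ of the standard deviation of $\phi_i(j)$ for a uniformly random $j$.

(b) $\tau^2\ge\sum_{k\ge2}\lambda_k^{-2}$, with equality if the weighted graph is vertex-transitive. In particular, $\tau\ge1/\lambda_2$.

(c) $t_{\rm mix}\le\tau\le\sqrt{t_{\rm hit}/\lambda_2}$.

*Proof:* We have $(L\phi_i)(j)=1$ for $j\ne i$, and the entries of $L\phi_i$ sum to zero. So $L\phi_i=\mathbf 1-me_i$ and $(\phi_i)_\perp=-mL^+e_i$. This gives (a), and since $\phi_i(i)=0$, it gives $t_{\rm hit}=m\max_iL^+_{ii}$. Part (b) follows from $\sum_i|L^+e_i|^2=\operatorname{tr}(L^+)^2$.

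Starting from $i$, the total variation distance to uniform at time $t$ is at most $\frac12\sqrt m\,|e^{-tL}LL^+e_i|\le\tau/(2et)$. Finally, $|L^+e_i|^2\le L^+_{ii}/\lambda_2$. These two bounds give (c). ∎

The *intersection time* of a Markov chain is the expected time until the paths of two independent copies share a node, maximized over their starting nodes. By [2, Theorem 1.5], for a lazy, reversible, transitive chain with non-unit eigenvalues $\theta_k$, it is $\asymp(\sum_k(1-\theta_k)^{-2})^{1/2}$. So on a vertex-transitive graph with $\beta\lambda_m\le1/2$, the chain $I-\beta L$ has intersection time $\asymp\tau/\beta$.

We next remove the linear parts of the local functions. Fix $p\in X^*$. Assumption 2.1 makes $f$ differentiable at $p$. Since $m\,\partial f=\sum_i\partial f_i$, each $\partial f_i(p)$ is a single vector $g_i^*$, and $\sum_ig_i^*=0$. The functions
$$h_i(\xi)=f_i(\xi)-f_i(p)-\langle g_i^*,\xi-p\rangle$$
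are convex and nonnegative, and they sum to $m(f-f^*)$. Each therefore vanishes on $X^*$, so neither $g_i^*$ nor $h_i$ depends on $p$. Put $g^*=(g_1^*,\dots,g_m^*)$, $H(x)=\sum_ih_i(x_i)$ and
$$\Lambda_B=\min\{\pi K\tau_B^2,\ K_0\|B^+\|^2\}.$$

Assumption 2.1 controls the $h_i$ only when they are evaluated at a common point. The next lemma controls them at different points. It uses the Gaussian sign identity familiar from proofs of Grothendieck's inequality [16].

**Lemma 2.4:** Let $B$ be admissible, $p\in X^*$ and $w,y,u\in\mathbb R^{mn}$.

(a) $H(\mathbf 1\otimes p+B^+w)\le\frac12\Lambda_B|w|^2$.

(b) $\mu m\,d(\bar y)^2\le4H(y)+2\Lambda_B|By|^2$.

(c) If $0\in X^*$ and $F=\eta H$ with $\eta>0$, the convex conjugate satisfies $F^*(u)\ge|B^+u|^2/(2\eta\Lambda_B)$.

*Proof:* (a) The bound with $K_0$ follows from $h_i(p+\xi)\le\frac{K_0}2|\xi|^2$.

For the other bound, let $\epsilon$ be a standard Gaussian vector in $\mathbb R^m$ and put $\gamma=\sum_j\epsilon_jw_j\in\mathbb R^n$, so that $\mathbb E|\gamma|^2=|w|^2$. Let $a_i=B^+e_i\ne0$. The event $A_i=\{\langle a_i,\epsilon\rangle>0\}$ has probability $1/2$, and
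$$\mathbb E[\gamma\mid A_i]=\sqrt{2/\pi}\;(B^+w)_i/|a_i| .$$
With $\sigma=\sqrt{\pi/2}\,\max_i|a_i|$, the vector $(B^+w)_i$ lies on the segment from $0$ to $\sigma\,\mathbb E[\gamma\mid A_i]$. Since $h_i$ is convex, nonnegative and zero at $p$, it is nondecreasing along rays from $p$. Jensen's inequality then gives
$$h_i\big(p+(B^+w)_i\big)\le\mathbb E[h_i(p+\sigma\gamma)\mid A_i]\le2\,\mathbb E\,h_i(p+\sigma\gamma).$$
On the right, all the functions are evaluated at the same point. Summing over $i$,
$$H(\mathbf 1\otimes p+B^+w)\le2m\,\mathbb E[f(p+\sigma\gamma)-f^*]\le mK\sigma^2|w|^2=\tfrac\pi2K\tau_B^2|w|^2 .$$

(b) Let $p$ be the projection of $\bar y$ onto $X^*$. Then $d(\frac{\bar y+p}2)=\frac12d(\bar y)$. The point $\mathbf 1\otimes\frac{\bar y+p}2$ is the midpoint of $y$ and $\mathbf 1\otimes p-B^+By$. Convexity and (a) give
$$\tfrac18\mu m\,d(\bar y)^2\le H\big(\mathbf 1\otimes\tfrac{\bar y+p}2\big)\le\tfrac12H(y)+\tfrac14\Lambda_B|By|^2 .$$

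(c) By (a), $F^*(u)\ge\sup_w\{\langle u,B^+w\rangle-\frac12\eta\Lambda_B|w|^2\}$. ∎

## III. The Continuous Time Model

Let $G(x)=\partial f_1(x_1)\times\dots\times\partial f_m(x_m)$. The model of [1], with the gain $\alpha>0$ that is used there in discrete time, is
$$\dot x\in-Lx-Lz-\alpha G(x),\qquad\dot z=Lx.\tag{2}$$
The right side is the negative of a maximal monotone operator. Hence every initial state has a unique, locally Lipschitz solution on $[0,\infty)$ [17]. With $z^*=-\alpha L^+g^*$, the squared distance to the set of equilibria is
$$\mathcal E=m\,d(\bar x)^2+|x_\perp|^2+|(z-z^*)_\perp|^2 .$$

**Theorem 3.1:** Let $T=\max\{1/\lambda_2,\ 1/(\alpha\mu),\ \alpha\Lambda_L\}$. Along every solution of (2), $\mathcal E$ is nonincreasing and
$$\mathcal E(t+105\,T)\le\tfrac12\mathcal E(t).$$
Moreover, $T\le\pi T_\alpha$ for every split.

*Proof:* The last claim follows from $1/\lambda_2\le\tau\le\sqrt\kappa\,\tau\le T_\alpha$. By time invariance, it suffices to treat $t=0$.

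Translate $\mathbb R^n$ so that the point of $X^*$ nearest to $\bar x(0)$ is the origin. Write $z$ for $(z-z^*)_\perp$, and put $F=\alpha H$. Then
$$\dot x=-Lx-Lz-u,\qquad\dot z=Lx,\qquad u\in\partial F(x),$$
and $\mathcal E_0:=\mathcal E(0)=|x(0)|^2+|z(0)|^2$. All integrals below are over an arbitrary interval $[0,t_1]$.

*Step 1: dissipation.* By the Fenchel equality,
$$\tfrac{d}{dt}\tfrac12(|x|^2+|z|^2)=-\langle Lx,x\rangle-F(x)-F^*(u)\le0 .$$
This holds with the origin at any point of $X^*$, so $\mathcal E$ is nonincreasing. Together with Lemma 2.4(c), it gives $|x|^2+|z|^2\le\mathcal E_0$ and
$$\int|x_\perp|^2\le\tfrac12T\mathcal E_0,\qquad\int F(x)\le\tfrac12\mathcal E_0,\qquad\int|L^+u|^2\le T\mathcal E_0.\tag{3}$$

*Step 2: the auxiliary state.* We use a cross term, as is common for primal-dual dynamics [18]:
$$\begin{aligned}\tfrac d{dt}\langle L^+x,z\rangle&=-|z|^2-\langle x_\perp+L^+u,z\rangle+|x_\perp|^2\\&\le-\tfrac12|z|^2+2|x_\perp|^2+|L^+u|^2 .\end{aligned}$$
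Since $|\langle L^+x,z\rangle|\le\frac12T\mathcal E_0$, the bounds (3) give
$$\int|z|^2\le6T\mathcal E_0.\tag{4}$$

*Step 3: the fast part of $x$.* Define a low-pass filtered state by $T\dot y=x-y$ and $y(0)=0$. Put $b=TLy$ and $\zeta=z-b$. Then $T\dot\zeta=b$, so
$$T\tfrac d{dt}|\zeta|^2=2\langle b,\zeta\rangle\le|z|^2-|b|^2 .$$
As $\zeta(0)=z(0)$, we obtain
$$\int|b|^2\le7T\mathcal E_0.\tag{5}$$

The filter is $y(t)=\int_0^tT^{-1}e^{-(t-s)/T}x(s)\,ds$. Jensen's inequality and Fubini's theorem therefore give
$$\int\Phi(y)\le\int\Phi(x)\qquad\text{for convex }\Phi\ge0\text{ with }\Phi(0)=0.\tag{6}$$
Take $\Phi(x)=F(x)+\frac12\langle Lx,x\rangle$. Since $Lx+u\in\partial\Phi(x)$, (6) implies $\int\langle Lx+u,x-y\rangle\ge0$. This is a first-order Zames–Falb multiplier inequality [19]. Now
$$\tfrac d{dt}\tfrac12(|x-y|^2+|z|^2)=-\langle Lx+u,x-y\rangle-\tfrac1T|x-y|^2+\tfrac1T\langle z,b\rangle .$$
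Integrating and using (4) and (5),
$$\int|x-y|^2\le\tfrac12T\mathcal E_0+\tfrac12\int(|z|^2+|b|^2)\le7T\mathcal E_0.\tag{7}$$

*Step 4: the slow part of $x$.* Since $1/(\alpha\mu)\le T$ and $\Lambda_L/\mu\le T^2$, Lemma 2.4(b) gives
$$m\,d(\bar y)^2\le4TF(y)+2|b|^2 .$$
By (3), (5) and (6) with $\Phi=F$, the integral of the right side is at most $16T\mathcal E_0$. Finally,
$$\mathcal E\le2m\,d(\bar y)^2+2|x-y|^2+|x_\perp|^2+|z|^2 .$$
Hence $\int\mathcal E\le(32+14+\frac12+6)T\mathcal E_0=52.5\,T\mathcal E_0$. Take $t_1=105\,T$ and use the monotonicity of $\mathcal E$. ∎

To match this bound, we give the stiffest direction of $f$ to two nodes at maximal biharmonic distance.

**Theorem 3.2:** Let $n\ge2$ and $f(\xi)=\frac12\xi'Q\xi$, where the symmetric matrix $Q$ has smallest eigenvalue $\mu$ and largest eigenvalue $K$. There is a split of $f$ into convex quadratics with the following property. For every $\alpha>0$, (2) has a solution $e^{-rt}(x(0),z(0))$ with $x(0)\ne0$ and $0<r\le36/T_\alpha$.

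*Proof:* Choose $i,j$ to maximize $\Delta=|L^+(e_i-e_j)|$. Since $L^+e_k=\frac1m\sum_lL^+(e_k-e_l)$, we have $m\Delta^2\ge\tau^2$. Let
$$D=\tfrac m2(e_ie_i'+e_je_j').$$
Choose orthonormal eigenvectors $q$ and $\tilde q$ of $Q$ for $K$ and $\mu$, and set
$$f_l(\xi)=\tfrac12\xi'(Q-Kqq')\xi+\tfrac12KD_{ll}(q'\xi)^2 .$$
These functions are convex, and their average is $f$.

The pair $x=e^{-\alpha\mu t}\,\mathbf 1\otimes\tilde q$, $z=0$ solves (2). If $T_\alpha=1/(\alpha\mu)$, this solution proves the claim. It also does so if $T_\alpha=\alpha K\tau^2$ and $\alpha K\tau<6$, because then $\alpha\mu\le\alpha K<36/T_\alpha$.

In the remaining case, $T_\alpha=\alpha K\tau^2$ and $\alpha K\tau\ge6$. Suppose that $r>0$ and that $v\in\mathbb R^m$ is a nonzero null vector of
$$N(r)=r^2I-r(L+\alpha KD)+L^2 .$$
Then $x=e^{-rt}v\otimes q$, $z=-r^{-1}e^{-rt}Lv\otimes q$ solves (2). It remains to find a small $r$ at which $N(r)$ is singular.

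Let $y=(L^+)^2(e_i-e_j)$, so that $|Ly|=\Delta$. For all $k,l$,
$$y_k-y_l=\langle L^+(e_k-e_l),L^+(e_i-e_j)\rangle\le\Delta^2=y_i-y_j .$$
Thus every $y_k$ lies between $y_j$ and $y_i$. For $v$ in the two-dimensional space $\mathcal U=\operatorname{span}\{\mathbf 1,y\}$, it follows that every $v_k$ lies between $v_j$ and $v_i$, and that $|Lv|=|v_i-v_j|/\Delta$. Therefore
$$|v|^2\le2v'Dv,\qquad|Lv|^2\le4\tau^{-2}v'Dv .$$
Dropping the nonpositive term $-r\,v'Lv$, we get
$$v'N(r)v\le(2r^2-r\alpha K+4\tau^{-2})\,v'Dv\qquad(v\in\mathcal U).\tag{8}$$

Take $r_0=8/(\alpha K\tau^2)$. Then $r_0\le4/(3\tau)$, and the factor in parentheses is at most $(\frac{32}9-8+4)\tau^{-2}<0$. So $N(r_0)$ is negative definite on $\mathcal U$, and its second smallest eigenvalue is negative. The second smallest eigenvalue of $N(0)$ is $\lambda_2^2>0$. By continuity, $N(r)$ is singular for some $r\in(0,r_0)$. ∎

Let $t_{1/2}(\alpha)$ be the least time in which (2) halves $\mathcal E$ for all dimensions $n$, all initial states and all splits satisfying Assumption 2.1 with given $\mu$ and $K$. The two theorems give the main result.

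**Corollary 3.3:** On every graph satisfying Assumption 2.2, and for every $\alpha>0$,
$$T_\alpha/104\le t_{1/2}(\alpha)\le330\,T_\alpha .$$
Hence $\inf_\alpha t_{1/2}(\alpha)\asymp\sqrt\kappa\,\tau$, and this order is attained at $\alpha=1/(\tau\sqrt{\mu K})$.

**Remark 3.4:** Theorem 3.1 also gives the bound $O(\sqrt{\kappa_0}/\lambda_2)$ for a suitable $\alpha$. For $m=2$, the split in Theorem 3.2 has $K_0=K$, and $\tau=1/\lambda_2$. So this bound cannot be improved in terms of $\kappa_0$ and $\lambda_2$ alone.

The lower bound also survives if the term $-Lx$ in the first equation of (2) is replaced by $-Px$ for any admissible $P$, because that term was dropped in (8). Retuning the proportional gain therefore cannot remove $\tau$.

## IV. The Discrete Time Model

We study the iteration
$$x_{k+1}=x_k-Px_k-Bz_k-\eta g_k,\qquad z_{k+1}=z_k+Bx_k,\tag{9}$$
where subscripts now denote time. In the *explicit* form, $g_k\in G(x_k)$. In the *proximal* form, $g_k\in G(x_{k+1})$, so each node applies the proximal map of $\eta f_i$. The two forms use the same communication. The discrete model of [1] is the explicit form with $P=B=\beta L$ and $\eta=\alpha\beta$.

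**Assumption 4.1:** $P$ and $B$ are admissible, $2B^2\preceq P\preceq\frac12I$, and $\eta>0$. In the explicit form, also $\eta K_0\le\frac14$.

Put $M=I-P+B^2$, $S=P-2B^2$ and $|v|_M^2=\langle Mv,v\rangle$. Then $\frac12I\preceq M\preceq I$, $M\mathbf 1=\mathbf 1$ and $0\preceq S\preceq P$. With $z^*=-\eta B^+g^*$, define
$$w=(z-z^*)_\perp+Bx,\qquad\mathcal E=m\,d(\bar x)^2+|x_\perp|_M^2+|w|^2 .$$
Since $\|B\|\le\frac12$, this $\mathcal E$ is within a factor of $3$ of the squared distance to the set of equilibria.

**Theorem 4.2:** Let Assumption 4.1 hold, and put
$$T=\max\{\|P^+\|,\ \|B^+PB^+\|,\ 1/(\eta\mu),\ \eta\Lambda_B\}.$$
In either form of (9), $\mathcal E$ is nonincreasing and decreases by at least half in every $\lceil222\,T\rceil$ iterations.

*Proof:* Note that $T\ge2$ and $\|B^+\|^2\le\|P^+\|\,\|B^+PB^+\|\le T^2$. Translate as before, so that $\mathcal E_0=|x_0|_M^2+|w_0|^2$. Put $F=\eta H$, $\delta_k=x_k-x_{k-1}$ and $u_k=\eta(g_{k-1}-g^*)$. For $k\ge1$, (9) becomes
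$$M\delta_k=-Sx_k-Bw_k-u_k,\qquad w_k-w_{k-1}=Bx_k.\tag{10}$$
In both forms,
$$F(x_k)+F^*(u_k)\le\langle u_k,x_k\rangle+\tfrac18|\delta_k|^2.\tag{11}$$
In the proximal form, this follows from the Fenchel equality at $x_k$. In the explicit form, it follows from the Fenchel equality at $x_{k-1}$ and the $\frac14$-Lipschitz gradient of $F$. All sums below are over $1\le k\le k_1$ for an arbitrary $k_1$.

*Step 1.* Let $V_k=|x_k|_M^2+|w_k|^2$. By (10),
$$V_{k-1}-V_k=\langle(2S+B^2)x_k,x_k\rangle+2\langle u_k,x_k\rangle+|\delta_k|_M^2 .$$
Since $2S+B^2\succeq\frac12P$, (11) gives
$$V_{k-1}-V_k\ge\tfrac12\langle Px_k,x_k\rangle+2F(x_k)+2F^*(u_k)+\tfrac14|\delta_k|^2 .$$
This holds with the origin at any point of $X^*$, so $\mathcal E$ is nonincreasing. We have $|B^+Sx|^2\le\|B^+SB^+\|\langle Sx,x\rangle\le T\langle Px,x\rangle$. Using this and Lemma 2.4(c), we obtain $V_k\le\mathcal E_0$ and
$$\begin{gathered}\sum|(x_k)_\perp|^2\le2T\mathcal E_0,\qquad\sum|B^+Sx_k|^2\le2T\mathcal E_0,\qquad\sum|B^+u_k|^2\le T\mathcal E_0,\\ \sum F(x_k)\le\tfrac12\mathcal E_0,\qquad\sum|\delta_k|^2\le4\mathcal E_0 .\end{gathered}$$

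*Step 2.* Let $c_k=\langle B^+Mx_k,w_k\rangle$, so that $|c_k|\le\frac12T\mathcal E_0$. By (10),
$$\begin{aligned}c_k-c_{k-1}&=-|w_k|^2-\langle B^+Sx_k+B^+u_k,w_k\rangle+\langle M(x_{k-1})_\perp,(x_k)_\perp\rangle\\&\le-\tfrac12|w_k|^2+|B^+Sx_k|^2+|B^+u_k|^2+\tfrac12|(x_{k-1})_\perp|^2+\tfrac12|(x_k)_\perp|^2 .\end{aligned}$$
The last two terms sum to at most $\mathcal E_0+2T\mathcal E_0\le3T\mathcal E_0$. Hence $\sum|w_k|^2\le14T\mathcal E_0$.

*Step 3.* Define $y_0=0$ and $T(y_k-y_{k-1})=x_k-y_k$. Put $b_k=TBy_k$ and $\zeta_k=w_k-b_k$. Then $T(\zeta_k-\zeta_{k-1})=b_k$, so
$$T(|\zeta_k|^2-|\zeta_{k-1}|^2)\le2\langle b_k,\zeta_k\rangle\le|w_k|^2-|b_k|^2 .$$
Hence $\sum|b_k|^2\le15T\mathcal E_0$.

For convex $\Phi\ge0$ with $\Phi(0)=0$, we have $(T+1)\Phi(y_k)\le T\Phi(y_{k-1})+\Phi(x_k)$. Therefore $\sum\Phi(y_k)\le\sum\Phi(x_k)$.

Take $\Phi(x)=F(x)+\frac12\langle Sx,x\rangle$ and $v_k=x_k-y_k$. By (11) and the Fenchel inequality at $y_k$,
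$$\langle Sx_k+u_k,v_k\rangle\ge\Phi(x_k)-\Phi(y_k)-\tfrac18|\delta_k|^2 .$$
The sum of the right side is at least $-\frac12\mathcal E_0$. Let $U_k=\frac12(|v_k|_M^2+|w_k|^2)$. Since $v_k-v_{k-1}=\delta_k-v_k/T$, (10) gives
$$U_k-U_{k-1}\le-\langle Sx_k+u_k,v_k\rangle-\tfrac1T|v_k|_M^2+\tfrac1T\langle w_k,b_k\rangle .$$
As $U_0=\frac12\mathcal E_0$, summing yields $\sum|v_k|_M^2\le(\frac12+\frac12+\frac{14+15}2)T\mathcal E_0=15.5\,T\mathcal E_0$.

*Step 4.* Lemma 2.4(b) gives $m\,d(\bar y_k)^2\le4TF(y_k)+2|b_k|^2$, whose sum is at most $32T\mathcal E_0$. Also,
$$\mathcal E_k\le2m\,d(\bar y_k)^2+2|v_k|_M^2+|(x_k)_\perp|^2+|w_k|^2 .$$
Thus $\sum\mathcal E_k\le(64+31+2+14)T\mathcal E_0=111\,T\mathcal E_0$. Monotonicity and time invariance complete the proof. ∎

We now specialize to the model of [1]. Write $\chi=\lambda_m/\lambda_2$.

**Corollary 4.3:** Let $P=B=\beta L$, $\eta=\alpha\beta$ and $0<\beta\lambda_m\le\frac14$.

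(a) In the proximal form, for every $\alpha>0$, the worst-case number of iterations needed to halve $\mathcal E$ is $\asymp T_\alpha/\beta$. With the best $\alpha$, it is $\asymp\sqrt\kappa\,\tau/\beta$.

(b) In the explicit form, suppose $K_0<\infty$. Take $\beta=1/(4\lambda_m)$ and $\eta=\min\{1/(4K_0),\ \beta/\sqrt{\mu\Lambda_L}\}$. Then $\mathcal E$ halves within
$$O\big(\kappa_0+\min\{\lambda_m\tau\sqrt\kappa,\ \chi\sqrt{\kappa_0}\}\big)$$
iterations. On the split of Theorem 3.2, every $\alpha$ allowed by Assumption 4.1 needs at least a universal constant times $\sqrt\kappa\,\tau/\beta$ iterations from some initial state.

*Proof:* Here $\|P^+\|=\|B^+PB^+\|=1/(\beta\lambda_2)$ and $\Lambda_B=\Lambda_L/\beta^2$. The upper bounds follow from Theorem 4.2.

For the lower bounds, use the split of Theorem 3.2. In the explicit form, the solution found there becomes a solution proportional to $(1-\beta r)^k$. Either $r=\alpha\mu$ or $r\le4/(3\tau)\le\frac43\lambda_2$, so $\beta r\le\frac13$. Hence $1-\beta r\ge e^{-2\beta r}\ge e^{-72\beta/T_\alpha}$.

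In the proximal form, the direction $\mathbf 1\otimes\tilde q$ contracts by the factor $(1+\alpha\beta\mu)^{-1}\ge e^{-\alpha\beta\mu}$. This is at least $e^{-144\beta/T_\alpha}$ unless $T_\alpha=\alpha K\tau^2$ and $\alpha K\tau\ge12$.

In that case, replace $\alpha K$ by $(1-\beta r)\alpha K$ in $N(r)$. A null vector of this matrix gives a solution proportional to $(1-\beta r)^k$. Take $r_0=16/T_\alpha\le4/(3\tau)$. Then $\beta r_0\le\frac13$, so $r_0(1-\beta r_0)\alpha K\ge8\tau^{-2}$. By (8), the matrix is again negative definite on $\mathcal U$ at $r_0$, and so it is singular for some $r\in(0,r_0)$. The resulting factor is $1-\beta r\ge e^{-32\beta/T_\alpha}$. ∎

**Remark 4.4:** Eliminating $z$ from (9) gives
$$x_{k+2}=(2I-P)x_{k+1}-(I-P+B^2)x_k-\eta(g_{k+1}-g_k).$$
Take $\beta=1/(4\lambda_m)$ and the mixing matrix $I-\beta L$.

- The explicit form with $P=2\beta L$ and $B=\beta L$ is DIGing [8]. The upper bound in Corollary 4.3(b) therefore holds for it too.
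- The explicit form with $P=\beta L$ and $B^2=\beta L/2$ is EXTRA [7]. With $\eta=1/(4K_0)$, Theorem 4.2 gives $O(\kappa_0+\chi)$ iterations per halving. Li and Lin [9] proved this order when every $f_i$ is strongly convex. Here the $f_i$ need only be convex and smooth, with quadratic growth of their average.
- With the matrices of EXTRA, $\tau_B^2=2t_{\rm hit}/\beta$. The proximal form with the best $\eta$ thus needs $O(\chi+\sqrt{\kappa\lambda_mt_{\rm hit}})$ iterations. The hitting time enters with one Laplacian in the loop, and $\tau$ enters with two.

## V. Examples

Fix $\kappa$. By Corollary 3.3, the tuned model runs within a constant factor of the consensus time $1/\lambda_2$ on every split exactly when $\tau=O(1/\lambda_2)$. It runs within a constant factor of the mixing time exactly when $\tau=O(t_{\rm mix})$. We test these criteria on standard families.

The $\nu$-dimensional torus with side $\ell$ and unit weights has $m=\ell^\nu$ nodes. For fixed $\nu$, its eigenvalues have order $|k|^2/\ell^2$, where $k$ ranges over the integer points of $(-\ell/2,\ell/2]^\nu$. By Lemma 2.3(b), $\tau^2$ has order $\ell^4\sum_{k\ne0}|k|^{-4}$.

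On any graph, $\sqrt{m-1}/\lambda_m\le\tau\le\sqrt m/\lambda_2$. This determines $\tau$ for expanders and complete graphs. The table lists orders of magnitude, with constants depending on the family. The mixing times are standard [20].

| Network | $1/\lambda_2$ | $t_{\rm mix}$ | $\tau$ |
|---|---|---|---|
| Torus, $\nu=1,2,3$ | $\ell^2$ | $\ell^2$ | $\ell^2$ |
| Torus, $\nu=4$ | $\ell^2$ | $\ell^2$ | $\ell^2\sqrt{\log\ell}$ |
| Torus, $\nu\ge5$ | $\ell^2$ | $\ell^2$ | $\ell^{\nu/2}$ |
| Bounded-degree expander | $1$ | $\log m$ | $\sqrt m$ |
| Complete graph, weights $1/m$ | $1$ | $1$ | $\sqrt m$ |

The conjectured speed is thus guaranteed for every split on rings, the family simulated in [1], and on tori of dimension two and three. In the other rows, some split rules it out for every gain.

On a ring, the split of Theorem 3.2 has $K_0\ge mK/2$. The estimate $\sqrt{\kappa_0}/\lambda_2$ is then at least of order $\sqrt\kappa\,m^{5/2}$, whereas the true order is $\sqrt\kappa\,m^2$.

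## VI. Conclusions and Discussion

Under two-sided quadratic growth of the global objective, the worst-case convergence time of the tuned Wang–Elia model is, up to universal constants, the product of $\sqrt\kappa$ and a random walk time $\tau$ of the graph. This tells us on which networks the conjecture of [1] holds regardless of how the objective is split.

Without its damping terms, (2) is the Schrödinger equation $\dot\psi=\mathrm iL\psi$ for $\psi=x+\mathrm iz$. The time $\sqrt m$ and the critical dimension four also occur in spatial search by quantum walk [21]. We did not use that analogy in the proofs.

Three limitations remain. The best gain depends on $\mu$, $K$ and $\tau$, and we have not studied how the nodes could learn it. The median problem of [1] violates the upper bound in Assumption 2.1 and is not covered. Finally, the analysis is noiseless, and the effect of the split on the steady-state variance under link noise is left open.
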